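# A Short Proof of the Convergence of Approximate Message Passing with Non-Separable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çakmak, Lu and Opper showed that matrix-valued approximate message passing (AMP), started at a fixed point of its state evolution, contracts at a rate set by a de Almeida–Thouless spectral radius. We give a short, self-contained proof with the same finite-size error. The contraction comes from one use of the Gaussian Poincaré inequality, and the decoupling of the nodes from one change of basis. We also show that a spectral condition used tacitly in the original proof cannot simply be omitted, and that it always holds in the application to multi-class classification.

## I. Introduction

The minimizer of a large random convex problem can be studied by running an AMP algorithm that converges to it and reading off its statistics from the state evolution [2], [3]. This requires a proof of convergence. For scalar nodes, the overlap of two iterates follows an increasing convex map of an interval, whose slope at the endpoint gives the de Almeida–Thouless (AT) criterion [4], [5]. In multi-class classification [6], the nodes are vectors and the overlap is a matrix.

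Çakmak, Lu and Opper [1, Theorem 1] treated this case in two parts. The first is a decoupling principle, whose proof they sketch. It embeds the data in a symmetric matrix, controls block Cholesky factors of empirical covariances, and appeals to the perturbation method of [7] when these are singular. The second part shows that the overlap map is monotone and convex along positive directions, by differentiating its Fourier representation twice with respect to a symmetric matrix.

Each part has a close relative in later work. Montanari and Zhou [8] study a matrix overlap recursion by Gaussian interpolation. Reeves [9] gives a direct proof of decoupling for symmetric Gaussian matrices. His bounds assume a positive definite covariance, which fails for the softmax loss with one-hot labels.

We simplify both parts of [1].

- **Contraction.** The gap between the overlap and its limiting value is a conditional covariance. The Poincaré inequality bounds it by a linear image of the previous gap. The overlap map is never differentiated, and the nonlinearity needs one derivative instead of two.
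- **Decoupling.** We orthonormalize the random variables of the state evolution before looking at the data. All iterates at a given time then share one deterministic coefficient matrix. The only empirical Gram matrices to be orthonormalized are close to the identity, so singular covariances need no separate argument.

Several devices are borrowed. Splitting two iterates into common and independent parts is from [5], [1]. Gaussian conditioning is from [5], [10], and we use the constructive form found in [11]–[13]. Following an idealized trajectory and returning to the true one by Lipschitz continuity is the strategy of [9]. Our basis is a nonlinear variant of the bidiagonalization of a Gaussian matrix [14].

*Organization:* Section II states and proves the convergence theorem. Section III applies it to convex optimization. Section IV gives an example in which the bound is attained, and Section V concludes. The decoupling is proved in full in the appendices.

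### A. Notations

We keep the notation of [1] where possible. The ratio $\alpha=n/d$, the width $K$ and the time horizon $T$ are fixed, and $d$ is large. Bold symbols have a dimension that grows with $d$. Single-node variables are row vectors, and $\mathbf a\sim_{\rm i.i.d.}A$ means that the rows of $\mathbf a$ are independent copies of $A$. Functions act on matrices row by row. Symmetric matrices are compared in the positive semi-definite order.

*Concentrations with $\mathcal L^p$ norms:* We write $A=\mathcal O(\kappa_d)$ if $(\mathbb E\|A\|_F^p)^{1/p}\le C_p\kappa_d$ for every $p$, where $C_p$ may depend on the model and on $T$ but not on $d$. We write $\mathbf a\simeq\mathbf b$ if $\mathbf a-\mathbf b=\mathcal O(1)$. By the Minkowski and Hölder inequalities, such bounds can be added and multiplied without any independence. The three standard facts we use, (F1)–(F3), are stated in Appendix A.

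## II. Analysis of the Contraction

Let $\mathbf X\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries. Write the unknown $d\times K$ matrix as
$$\boldsymbol\omega_0=\mathbf r_0\mathcal B_0,\qquad \mathbf r_0^\top\mathbf r_0=d\,\mathcal I. \tag{1}$$
The $K\times K$ matrix $\mathcal B_0$ is fixed, so that the order parameters below are constants. Given $\mathbf X$, the rows of the observation $\mathbf y$ are drawn independently from $p_0(\cdot\,|\,\theta)$, with $\theta$ the corresponding row of $\mathbf X\boldsymbol\omega_0$. For a single node, let $G_0\sim\mathcal N(0,\mathcal I)$ and $Y\sim p_0(\cdot\,|\,G_0\mathcal B_0)$.

Let $f(\gamma;y)\in\mathbb R^{1\times K}$ have Jacobian $[f']_{kk'}=\partial f_{k'}/\partial\gamma_k$.

**Assumption 1.** The function $f$ is differentiable and Lipschitz in $\gamma$, with a Lipschitz constant independent of $y$, and $f(0;Y)=\mathcal O(1)$. There are $K\times K$ matrices $\mathcal B^\star$ and $\mathcal C^\star\ge0$ with
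$$\mathcal B^\star=\alpha\mathbb E[G_0^\top f(\Gamma^\star;Y)]-\alpha\mathcal B^\star\mathcal Q,\qquad \mathcal C^\star=\alpha\mathbb E[f(\Gamma^\star;Y)^\top f(\Gamma^\star;Y)]. \tag{2}$$
Here $\Gamma^\star=G_0\mathcal B^\star+G\sqrt{\mathcal C^\star}$, the vector $G\sim\mathcal N(0,\mathcal I)$ is independent of $(Y,G_0)$, and $\mathcal Q=\mathbb E[f'(\Gamma^\star;Y)]$.

The AMP dynamics is
$$\boldsymbol\gamma^{(t)}=\mathbf X\boldsymbol\omega^{(t)}-\mathbf f^{(t-1)},\qquad \mathbf f^{(t)}=f(\boldsymbol\gamma^{(t)};\mathbf y),\qquad \boldsymbol\omega^{(t+1)}=\mathbf X^\top\mathbf f^{(t)}-\alpha\boldsymbol\omega^{(t)}\mathcal Q. \tag{3}$$
It starts from
$$\mathbf f^{(0)}=\mathbf 0,\qquad\boldsymbol\omega^{(1)}=\mathbf r_0\mathcal B^\star+\mathbf u^{(0)}\sqrt{\mathcal C^\star}, \tag{4}$$
where $\mathbf u^{(0)}\sim_{\rm i.i.d.}\mathcal N(0,\mathcal I)$ is independent of $(\mathbf X,\mathbf y)$.

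We build the state evolution by expanding each output of $f$ in an orthonormal basis and replacing the basis elements by independent Gaussians.

**Definition 1 (State Evolution).** Write $G_0=(Z_1,\dots,Z_K)$. Let $Z_{K+1},Z_{K+2},\dots$ be independent $\mathcal N(0,1)$ variables, independent of $(Y,G_0)$. Start with the list $L_1=\dots=L_{2K}=0$ and with $\Psi^{(1)}=(Z_{K+1},\dots,Z_{2K})\sqrt{\mathcal C^\star}$. Throughout, $\Gamma^{(t)}=G_0\mathcal B^\star+\Psi^{(t)}$. For $t=1,\dots,T$:

1. Set $F^{(t)}=f(\Gamma^{(t)};Y)$.
2. Extend the list $(L_j)$ by Gram–Schmidt orthonormalization of the $K$ entries of $F^{(t)}$, for the inner product $\alpha\mathbb E[UV]$. Skip any entry whose residual is zero.
3. Write $F^{(t)}=\sum_{j>2K}L_ja_j$ with deterministic $a_j\in\mathbb R^{1\times K}$, and set $\Psi^{(t+1)}=\sum_{j>2K}Z_ja_j$.

Let $N\le(T+2)K$ be the final length of the list, and put $Z=(Z_1,\dots,Z_N)$ and $L=(L_1,\dots,L_N)$. The vector $\Gamma^{(t)}$ involves only indices that were in the list before step $t$. Hence each $L_j$ is a function of $Y,Z_1,\dots,Z_{j-1}$. It has finite moments of all orders, because every $F^{(t)}$ does.

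By construction there are deterministic matrices $A_t\in\mathbb R^{N\times K}$, with top block $\mathcal B^\star$, such that
$$\Gamma^{(t)}=ZA_t,\qquad F^{(t-1)}=LA_t\qquad(F^{(0)}=0). \tag{5}$$
The $\Psi^{(t)}$ are centered, jointly Gaussian and independent of $(Y,G_0)$. The first is independent of the others, and
$$\mathbb E[\Psi^{(t+1)\top}\Psi^{(s+1)}]=\alpha\mathbb E[F^{(t)\top}F^{(s)}]. \tag{6}$$
By (2) and induction, every $\Psi^{(t)}$ has covariance $\mathcal C^\star$. Thus $(\Gamma^{(t)},Y,G_0)$ has the law of $(\Gamma^\star,Y,G_0)$. In particular, the coefficient $\mathbb E[f'(\Gamma^{(t)};Y)]$ used in [1] equals $\mathcal Q$, and (3)–(4) is the dynamics of [1, Theorem 1].

**Proposition 1 (Decoupling).** *Under Assumption 1, on an extension of the probability space, there are $\mathbf R\in\mathbb R^{d\times N}$ with $\mathbf R^\top\mathbf R=dI_N$ and $\mathbf Z\in\mathbb R^{n\times N}$ with $\mathbf Z\sim_{\rm i.i.d.}Z$ such that*
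$$\boldsymbol\omega^{(t)}\simeq\mathbf RA_t,\qquad\boldsymbol\gamma^{(t)}\simeq\mathbf ZA_t\qquad(t\le T). \tag{7}$$
*Moreover, $\mathbf R\simeq[\mathbf r_0,\mathbf W]$ for a matrix $\mathbf W$ with independent $\mathcal N(0,1)$ entries.*

*Proof.* See Appendix B. ∎

Define
$$\mathcal M=\alpha\mathbb E[f'(\Gamma^\star;Y)\otimes f'(\Gamma^\star;Y)],\qquad\mathcal J(\Delta)=\alpha\mathbb E[f'(\Gamma^\star;Y)^\top\Delta\,f'(\Gamma^\star;Y)], \tag{8}$$
and let $\rho_{\rm AT}$ be the spectral radius of $\mathcal M$. The linear map $\mathcal J$ preserves the semi-definite order. Its matrix, acting on the stacked columns of $\Delta$, is $\mathcal M^\top$.

**Theorem 1.** *Suppose Assumption 1 holds. For all fixed $t,\tau\ge1$,*
$$\max\left\{\frac{\|\boldsymbol\gamma^{(t+\tau)}-\boldsymbol\gamma^{(t)}\|_F}{\sqrt n},\ \frac{\|\boldsymbol\omega^{(t+\tau)}-\boldsymbol\omega^{(t)}\|_F}{\sqrt d}\right\}\le\sqrt{2\operatorname{tr}\mathcal J^{t-1}(\mathcal C^\star)}+\mathcal O(d^{-1/2}). \tag{9}$$
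*If $\rho_{\rm AT}>0$, let $\nu$ be the size of the largest Jordan block of $\mathcal M$ whose eigenvalue has modulus $\rho_{\rm AT}$. Then both distances are less than*
$$C\,t^{(\nu-1)/2}\rho_{\rm AT}^{t/2}+\mathcal O(d^{-1/2}), \tag{10}$$
*with $C$ independent of $t$, $\tau$ and $d$. For diagonalizable $\mathcal M$, this is $C\rho_{\rm AT}^{t/2}+\mathcal O(d^{-1/2})$.*

**Remark 1.** In [1, Theorem 1], the bound $C\rho_{\rm AT}^{t/2}$ is stated with no condition on $\mathcal M$. The last step of its proof, however, diagonalizes $\mathcal M$ and absorbs a factor $1/\rho_{\rm AT}$ into the constant. Theorem 1 covers every case reached by that proof and gives a valid bound in the others. Section IV shows that the unconditional statement can fail if $\nu>1$ or $\rho_{\rm AT}=0$. When $\rho_{\rm AT}=0$, the square root in (9) vanishes for $t>K^2$, and for $t\ge2$ if $\mathcal M$ is diagonalizable. If $C$ is allowed to depend on a horizon $T\ge t$, then (10) gives the bound of [1] for every $\rho_{\rm AT}>0$.

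### A. The Proof of Theorem 1

Fix $\tau$, take $T\ge t+\tau$, and put
$$\mathcal S_t=\mathbb E[\Psi^{(t)\top}\Psi^{(t+\tau)}],\qquad\Delta_t=\mathcal C^\star-\mathcal S_t,\qquad D=A_{t+\tau}-A_t.$$
By (5), $\|D\|_F^2=\mathbb E\|\Psi^{(t+\tau)}-\Psi^{(t)}\|^2=2\operatorname{tr}\Delta_t$. We have $\|\mathbf RD\|_F/\sqrt d=\|D\|_F$ exactly, and $\|\mathbf ZD\|_F/\sqrt n=\|D\|_F+\mathcal O(d^{-1/2})$ by (F1). By Proposition 1, each distance in (9) therefore equals
$$\sqrt{2\operatorname{tr}\Delta_t}+\mathcal O(d^{-1/2}). \tag{11}$$

**Lemma 1.** *The matrices $\mathcal S_t$ and $\Delta_t$ are symmetric and positive semi-definite, and*
$$\Delta_{t+1}\le\mathcal J(\Delta_t). \tag{12}$$

*Proof.* We have $\mathcal S_1=0$ and $\Delta_1=\mathcal C^\star$. Suppose $\mathcal S_t,\Delta_t\ge0$. Let $G,G',G''$ be independent standard Gaussian vectors, independent of $(Y,G_0)$, and put $U=G_0\mathcal B^\star+G\sqrt{\mathcal S_t}$. Comparing covariances gives
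$$(Y,\ \Gamma^{(t)},\ \Gamma^{(t+\tau)})\sim\big(Y,\ U+G'\sqrt{\Delta_t},\ U+G''\sqrt{\Delta_t}\big).$$
Given $(U,Y)$, the last two vectors are independent and identically distributed. Let $F=f(U+G'\sqrt{\Delta_t};Y)$ and $\bar F=\mathbb E[F\,|\,U,Y]$. Then (6) and (2) give
$$\mathcal S_{t+1}=\alpha\mathbb E[\bar F^\top\bar F]\ge0,\qquad\Delta_{t+1}=\alpha\mathbb E[\operatorname{Cov}(F\,|\,U,Y)]\ge0.$$

For a column vector $x$, the gradient of $Fx$ with respect to $G'$ is $\sqrt{\Delta_t}\,f'x$. Here $f'$ is evaluated at $(U+G'\sqrt{\Delta_t};Y)$, which has the law of $(\Gamma^\star;Y)$. The Poincaré inequality (F3), applied in $G'$, yields
$$x^\top\Delta_{t+1}x=\alpha\mathbb E[\operatorname{Var}(Fx\,|\,U,Y)]\le\alpha\mathbb E\big\|\sqrt{\Delta_t}\,f'x\big\|^2=x^\top\mathcal J(\Delta_t)x.\qquad∎$$

Since $\mathcal J$ preserves order, Lemma 1 gives $\Delta_t\le\mathcal J^{t-1}(\mathcal C^\star)$. With (11), this proves (9). For $\rho_{\rm AT}>0$, the Jordan form gives $\|\mathcal M^{t-1}\|_2\le c\,t^{\nu-1}\rho_{\rm AT}^t$ with $c$ independent of $t$, and (10) follows. ∎

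## III. Application to Convex Optimization

We now recover [1, Theorem 2] on the estimator
$$\boldsymbol\omega^\star=\arg\min_{\boldsymbol\omega}\ \sum_{i\le n}\ell(\mathbf x_i^\top\boldsymbol\omega;y^{[i]})+\frac{\lambda_0}2\|\boldsymbol\omega\|_F^2,\qquad\lambda_0>0, \tag{13}$$
where $\mathbf x_i^\top$ and $y^{[i]}$ are the rows of $\mathbf X$ and $\mathbf y$. Given a $K\times K$ matrix $\mathcal V>0$, let $f(\gamma;y)$ be the minimizer over $\delta$ of $\ell(\gamma+\delta;y)+\frac12\delta\mathcal V\delta^\top$. It is characterized by
$$f(\gamma;y)\,\mathcal V=-\ell'(\gamma+f(\gamma;y);y). \tag{14}$$

**Assumption 2.** The loss $\ell(\cdot\,;y)$ is convex and twice continuously differentiable, $\|\ell''\|_2\le\kappa$ everywhere, and $\ell'(0;Y)=\mathcal O(1)$. There are $\mathcal B^\star$, $\mathcal C^\star\ge0$ and $\mathcal V>0$ satisfying (2) and
$$\alpha\mathcal Q\mathcal V=\lambda_0\mathcal I-\mathcal V. \tag{15}$$

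These equations are a rearrangement of those in [1]. The conditions on $\ell$ hold for the cross-entropy loss with one-hot labels.

**Proposition 2 (AT stability).** *Assumption 2 implies Assumption 1. Moreover, $\mathcal M$ is diagonalizable and $\rho_{\rm AT}\le1-\lambda_0/\|\mathcal V\|_2<1$.*

*Proof.* We symmetrize the computation of [1, Appendix D]. The implicit function theorem applied to (14) gives
$$f'=-\mathcal V^{1/2}\mathcal H\mathcal V^{-1/2},\qquad\mathcal H=\mathcal I-\mathcal V^{1/2}(\mathcal V+\ell'')^{-1}\mathcal V^{1/2},$$
with $\ell''$ evaluated at $(\gamma+f;y)$. Since $0\le\mathcal H\le\mathcal I$, the function $f$ is Lipschitz uniformly in $y$. At $\gamma=0$, convexity and (14) give $f\mathcal Vf^\top\le-\ell'(0;y)f^\top$, so $f(0;Y)=\mathcal O(1)$.

Evaluate $\mathcal H$ at $(\Gamma^\star;Y)$. Equation (15) says $\alpha\mathbb E[\mathcal H]=\mathcal I-\lambda_0\mathcal V^{-1}$. The matrix $\mathcal M$ is similar to the symmetric matrix $\alpha\mathbb E[\mathcal H\otimes\mathcal H]$, and
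$$0\le\alpha\mathbb E[\mathcal H\otimes\mathcal H]\le\alpha\mathbb E[\mathcal H]\otimes\mathcal I=(\mathcal I-\lambda_0\mathcal V^{-1})\otimes\mathcal I.\qquad∎$$

**Theorem 2.** *Under Assumption 2, for every fixed $t\ge2$ there is a $d\times K$ matrix $\mathbf u\sim_{\rm i.i.d.}\mathcal N(0,\mathcal I)$ such that*
$$\frac{\|\boldsymbol\omega^\star-(\mathbf r_0\mathcal B^\star+\mathbf u\sqrt{\mathcal C^\star})\|_F}{\sqrt d}<C\rho_{\rm AT}^{t/2}+\mathcal O(d^{-1/2}),$$
*with $C$ independent of $t$.*

### A. Proof of Theorem 2

As in [1], we bound the gradient of (13) along the dynamics. Since $\mathbf X\boldsymbol\omega^{(t+1)}=\boldsymbol\gamma^{(t+1)}+\mathbf f^{(t)}$, equation (14) gives
$$\ell'(\mathbf X\boldsymbol\omega^{(t+1)};\mathbf y)=-\mathbf f^{(t)}\mathcal V+\mathbf h,\qquad\|\mathbf h\|_F\le\kappa\|\boldsymbol\gamma^{(t+1)}-\boldsymbol\gamma^{(t)}\|_F.$$
By (3) and (15), the gradient at $\boldsymbol\omega^{(t+1)}$ is
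$$(\boldsymbol\omega^{(t+1)}-\boldsymbol\omega^{(t)})(\lambda_0\mathcal I-\mathcal V)+\mathbf X^\top\mathbf h.$$
By strong convexity, its norm is at least $\lambda_0\|\boldsymbol\omega^{(t+1)}-\boldsymbol\omega^\star\|_F$. Theorem 1, Proposition 2 and (F2) now give
$$\|\boldsymbol\omega^{(t+1)}-\boldsymbol\omega^\star\|_F/\sqrt d<C\rho_{\rm AT}^{t/2}+\mathcal O(d^{-1/2}).$$
This includes the case $\rho_{\rm AT}=0$, where $\mathcal J=0$ and (9) applies.

By Proposition 1, $\boldsymbol\omega^{(t+1)}\simeq\mathbf r_0\mathcal B^\star+\mathbf W\tilde A$, where $\tilde A$ consists of the last $N-K$ rows of $A_{t+1}$. Since $\tilde A^\top\tilde A=\mathcal C^\star$, we can write $\tilde A=O\sqrt{\mathcal C^\star}$ with $O^\top O=\mathcal I$. Take $\mathbf u=\mathbf WO$. ∎

## IV. A Solvable Example

Let $K=2$ and $\alpha=1$, and let $Y\sim\mathcal N(0,\mathcal I)$ be independent of $G_0$. Take
$$f(\gamma;y)=\gamma\,\mathcal U+y,\qquad\mathcal U=\frac12\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$
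Assumption 1 holds with $\mathcal B^\star=0$ and $\mathcal C^\star=\sum_{k\ge0}(\mathcal U^k)^\top\mathcal U^k\ge\mathcal I$. The matrix $\mathcal M=\mathcal U\otimes\mathcal U$ has $\rho_{\rm AT}=1/4$ and $\nu=3$.

The Poincaré inequality is an equality for affine functions, so (12) is an equality. Hence
$$\operatorname{tr}\Delta_{t+1}=\operatorname{tr}\big[(\mathcal U^t)^\top\mathcal C^\star\mathcal U^t\big]\ge\|\mathcal U^t\|_F^2=(t^2+2)\,\rho_{\rm AT}^t.$$
By (11), the bound (9) is attained, and the power of $t$ in (10) cannot be lowered.

If instead $\mathcal U=0$, then $\rho_{\rm AT}=0$ while $\Delta_1=\mathcal I$. A bound of the form $C\rho_{\rm AT}^{t/2}+\mathcal O(d^{-1/2})$ then fails at $t=1$.

## V. Conclusion

The convergence theorem of [1] follows from a conditional Poincaré inequality and a change of basis in the state evolution. The argument needs neither second derivatives of $f$ nor non-singular covariances. For ridge-regularized convex losses, the stability matrix is similar to a symmetric one, so the purely geometric bound holds in that application.

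## Appendix A. Standard Facts and a Gram–Schmidt Estimate

**(F1)** The average of $m$ independent copies of a fixed random variable with finite moments of all orders equals its mean plus $\mathcal O(m^{-1/2})$. This is the Marcinkiewicz–Zygmund inequality. It passes to square roots through $|\sqrt x-\sqrt c|\le|x-c|/\sqrt c$ for $c>0$.

**(F2)** For $s\ge0$, we have $\mathbb P(\|\mathbf X\|_2>1+\sqrt\alpha+s)\le e^{-ds^2/2}$ [15, Theorem II.13]. Thus $\|\mathbf X\|_2\le1+\sqrt\alpha+\mathcal O(d^{-1/2})$, and multiplication by $\mathbf X$ or $\mathbf X^\top$ preserves $\simeq$.

**(F3)** Let $G$ be a standard Gaussian vector, and let $h$ be real-valued, differentiable and Lipschitz. Then $\mathbb E[G_jh(G)]=\mathbb E[\partial_jh(G)]$ (Stein's identity) and $\operatorname{Var}h(G)\le\mathbb E\|\nabla h(G)\|^2$ (the Poincaré inequality). For the latter, see [16, Theorem 3.20] and mollify $h$.

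In both appendices, Gram–Schmidt vectors are scaled to length $\sqrt d$. If a residual vanishes, we use instead the residual of the first coordinate vector outside the current span.

**Lemma 2.** *Let a fixed number of random vectors satisfy $\mathbf a_i^\top\mathbf a_j/d=\delta_{ij}+\mathcal O(d^{-1/2})$. Then their Gram–Schmidt vectors satisfy $\mathbf e_j\simeq\mathbf a_j$.*

*Proof.* We have $\|\mathbf a_j\|=\sqrt d+\mathcal O(1)$. If $\mathbf e_i\simeq\mathbf a_i$ for all $i<j$, then $\mathbf e_i^\top\mathbf a_j=\mathcal O(\sqrt d)$. So the residual $\mathbf b=\mathbf a_j-\sum_{i<j}\mathbf e_i\mathbf e_i^\top\mathbf a_j/d$ satisfies $\mathbf b\simeq\mathbf a_j$. Finally, $\|\mathbf e_j-\mathbf b\|=\big|\sqrt d-\|\mathbf b\|\big|=\mathcal O(1)$, where the equality also holds if $\mathbf b=\mathbf 0$. ∎

## Appendix B. Proof of Proposition 1

### A. The Change of Basis

**Lemma 3.** *There are $\mathbf R\in\mathbb R^{d\times N}$ and $\mathbf Z,\mathbf L\in\mathbb R^{n\times N}$ with $\mathbf R^\top\mathbf R=dI_N$ and $(\mathbf y,\mathbf Z,\mathbf L)\sim_{\rm i.i.d.}(Y,Z,L)$ such that*
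$$\mathbf X\mathbf R\simeq\mathbf Z+\mathbf L,\qquad\mathbf X^\top\mathbf L\simeq\alpha\,\mathbf R\,\mathbb E[(Z+L)^\top L]. \tag{16}$$
*The first $2K$ columns of $\mathbf R$ are $\simeq[\mathbf r_0,\mathbf u^{(0)}]$.*

*Proof.* **Construction.** Denote the columns of $\mathbf R,\mathbf Z,\mathbf L$ by $\mathbf v_j,\mathbf z_j,\mathbf l_j$. Let $\mathbf v_1,\dots,\mathbf v_{2K}$ be the Gram–Schmidt vectors of $[\mathbf r_0,\mathbf u^{(0)}]$. The matrix $\mathbf r_0^\top\mathbf u^{(0)}/\sqrt d$ is standard Gaussian, so (F1) and Lemma 2 give the last assertion. For $j\le2K$, set $\mathbf z_j=\mathbf X\mathbf v_j$ and $\mathbf l_j=\mathbf 0$.

For $j>2K$, write $L_j=\phi_j(Y,Z_1,\dots,Z_{j-1})$ and set $\mathbf l_j=\phi_j(\mathbf y,\mathbf z_1,\dots,\mathbf z_{j-1})$. Let $\mathbf e_{2K+1},\dots,\mathbf e_j$ be the Gram–Schmidt vectors of $\mathbf l_{2K+1},\dots,\mathbf l_j$. Let $\mathbf P_j$ project onto their orthogonal complement, with $\mathbf P_{2K}=\mathbf I$. Let $\boldsymbol\Pi_j$ project onto the orthogonal complement of $\mathbf v_1,\dots,\mathbf v_j$. With a fresh vector $\boldsymbol\xi_j\sim\mathcal N(\mathbf 0,\mathbf I_n)$, set
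$$\mathbf w_j=\boldsymbol\Pi_{j-1}\mathbf X^\top\mathbf e_j,\qquad\mathbf v_j=\sqrt d\,\frac{\mathbf w_j}{\|\mathbf w_j\|},\qquad\mathbf z_j=\mathbf P_j\mathbf X\mathbf v_j+(\mathbf I-\mathbf P_j)\boldsymbol\xi_j. \tag{17}$$
This choice ensures that
$$\mathbf X^\top\mathbf e_j\in\operatorname{span}(\mathbf v_1,\dots,\mathbf v_j)\quad\text{for all }j>2K. \tag{18}$$
In particular, $\mathbf P_j\mathbf X\boldsymbol\Pi_j=\mathbf X\boldsymbol\Pi_j$.

**Distribution.** Let $\mathcal F_j$ be generated by $\mathbf u^{(0)}$, $\mathbf y$ and all $\mathbf z_i,\mathbf w_i$ with $i\le j$. Let $\tilde{\mathbf X}$ be an independent copy of $\mathbf X$. We claim that, given $\mathcal F_j$,
$$\mathbf X\boldsymbol\Pi_j\sim\mathbf P_j\tilde{\mathbf X}\boldsymbol\Pi_j. \tag{19}$$
We use only the independence of the components of $\tilde{\mathbf X}$ in orthogonal subspaces.

Given $\mathbf u^{(0)}$, the vectors $\mathbf z_1,\dots,\mathbf z_{2K}$ are independent standard Gaussians, independent of $\mathbf X\boldsymbol\Pi_{2K}$. Also, $\mathbf y$ depends on $\mathbf X$ only through $\mathbf X\mathbf r_0=[\mathbf z_1,\dots,\mathbf z_K]$. So (19) holds for $j=2K$.

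Assume (19) for $j-1$ and condition on $\mathcal F_{j-1}$, which determines $\mathbf e_j$. Since $\mathbf P_{j-1}\mathbf e_j=\mathbf e_j$ and $\mathbf P_j\mathbf e_j=\mathbf 0$,
$$\mathbf w_j\sim\mathcal N(\mathbf 0,\boldsymbol\Pi_{j-1})\quad\text{is independent of}\quad\mathbf P_j\mathbf X\boldsymbol\Pi_{j-1}\sim\mathbf P_j\tilde{\mathbf X}\boldsymbol\Pi_{j-1}.$$
In particular, $\mathbf w_j\ne\mathbf 0$ almost surely. Now condition also on $\mathbf w_j$, which determines $\mathbf v_j$. Since $\boldsymbol\Pi_{j-1}\mathbf v_j=\mathbf v_j$ and $\boldsymbol\Pi_j\mathbf v_j=\mathbf 0$,
$$\mathbf P_j\mathbf X\mathbf v_j\sim\mathcal N(\mathbf 0,\mathbf P_j)\quad\text{is independent of}\quad\mathbf P_j\mathbf X\boldsymbol\Pi_j\sim\mathbf P_j\tilde{\mathbf X}\boldsymbol\Pi_j.$$
This proves (19) for $j$. It also shows that $\mathbf z_j$ is standard Gaussian and independent of $\mathcal F_{j-1}$. Hence $(\mathbf y,\mathbf Z,\mathbf L)\sim_{\rm i.i.d.}(Y,Z,L)$.

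**Estimates.** For $i,j>2K$ we have $\alpha\mathbb E[L_iL_j]=\delta_{ij}$, so (F1) and Lemma 2 give $\mathbf e_j\simeq\mathbf l_j$. By (18), $\mathbf e_i^\top\mathbf X\mathbf v_j=0$ for $i<j$, while $\mathbf e_j^\top\mathbf X\mathbf v_j=\sqrt d\,\|\mathbf w_j\|$. Therefore
$$\mathbf X\mathbf v_j=\mathbf z_j-(\mathbf I-\mathbf P_j)\boldsymbol\xi_j+\frac{\|\mathbf w_j\|}{\sqrt d}\,\mathbf e_j\simeq\mathbf z_j+\mathbf l_j,$$
because $\|(\mathbf I-\mathbf P_j)\boldsymbol\xi_j\|^2\sim\chi^2_{j-2K}$ and $\|\mathbf w_j\|^2\sim\chi^2_{d-j+1}$. This is the first relation in (16).

By (18), the columns of $\mathbf X^\top\mathbf L$ lie in the column span of $\mathbf R$. The first relation and (F1) then give
$$\mathbf X^\top\mathbf L=\mathbf R\,\frac{(\mathbf X\mathbf R)^\top\mathbf L}{d}=\mathbf R\Big(\alpha\mathbb E[(Z+L)^\top L]+\mathcal O(d^{-1/2})\Big).$$
Since $\|\mathbf R\|_2=\sqrt d$, the second relation follows. ∎

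### B. The Dynamics in the New Basis

We have
$$\alpha\mathbb E[Z^\top F^{(t)}]=\begin{pmatrix}\mathcal B^\star\\0\end{pmatrix}+\alpha A_t\mathcal Q,\qquad\alpha\mathbb E[L^\top F^{(t)}]=A_{t+1}-\begin{pmatrix}\mathcal B^\star\\0\end{pmatrix}. \tag{20}$$
In the first identity, the top $K$ rows are the first equation of (2), and the other rows are Stein's identity given $(Y,G_0)$. The second identity follows from step 3 of Definition 1 and the orthonormality of the $L_j$, $j>2K$.

Suppose that $\boldsymbol\omega^{(t)}\simeq\mathbf RA_t$ and $\mathbf f^{(t-1)}\simeq\mathbf LA_t$. This holds for $t=1$ by (4) and Lemma 3. Using (F2), the Lipschitz property of $f$, and (5), (16) and (20), we obtain
$$\begin{aligned}
\boldsymbol\gamma^{(t)}&\simeq(\mathbf X\mathbf R-\mathbf L)A_t\simeq\mathbf ZA_t,\\
\mathbf f^{(t)}&\simeq f(\mathbf ZA_t;\mathbf y)=\mathbf LA_{t+1},\\
\boldsymbol\omega^{(t+1)}&\simeq\mathbf R\big(\alpha\mathbb E[(Z+L)^\top F^{(t)}]-\alpha A_t\mathcal Q\big)=\mathbf RA_{t+1}.
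\end{aligned}$$
This proves (7) by induction.

The last assertion of Proposition 1 is needed only for Theorem 2. For $j>K$, given the earlier columns, $\mathbf v_j$ is uniform on the sphere of radius $\sqrt d$ in their orthogonal complement. So $\mathbf R$ has the law of the Gram–Schmidt matrix of $[\mathbf r_0,\mathbf W]$ with $\mathbf W$ standard Gaussian. On an extension of the probability space we may take the two to be equal, and Lemma 2 gives $\mathbf R\simeq[\mathbf r_0,\mathbf W]$. ∎
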